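\documentclass[12pt]{llncs}
\usepackage{fullpage,amsmath}
\newcommand{\Oh}[1]{\ensuremath{\mathcal{O}\!\left({#1}\right)}}
\newcommand{\occ}{\mathsf{occ}}
\newtheorem{open}{Open Problem}

\begin{document}

\title{Querying an Entropy-Compressed Index\\in One Sweep of the Disk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We ask whether a compressed text index on disk can answer queries by reading only a few blocks, in increasing order of address. Let $s$ have length $n$ and alphabet size $\sigma \leq n^{1/100}$, and let a block hold $B$ bits, with $\log^2 n \leq B \leq n$. We first show that, for any fixed $\epsilon > 0$ and all $k \leq \frac{1}{2} \log_\sigma n$, we can replace $s$ by an index of $(1 + \epsilon) n H_k (s) + \Oh{n^{0.99} \log n}$ bits that counts the occurrences of a pattern of any length with $\Oh{\log_B n}$ such reads, and locates each with $\Oh{\log_B n}$ more. The index can err only on a long pattern that does not occur, and then with polynomially small probability. We then remove the error from counting by adding a copy of $s$, and match the String B-tree's bound. Finally, for $B = n^\beta$ with $0 < \beta < 1$, we show that an exact index that locates and extracts with a constant number of reads in increasing order needs $(1 + \Omega (1)) n$ bits on some binary strings, although $n$ bits suffice for the same strings and queries when the order is free.
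\end{abstract}

\section{Introduction} \label{sec:introduction}

Compressed indexes work well until they outgrow internal memory. The FM-index~\cite{FM05} stores a string $s$ of $n$ characters over an alphabet of size $\sigma$ in little more than $n H_k (s)$ bits, where $H_k$ is the $k$th-order empirical entropy. On disk, however, it makes a random access for each character of the pattern $P$ (see~\cite{GN07}). Ferragina and Grossi's String B-tree~\cite{FG99} finds $P$ by reading $\Oh{|P| \log \sigma / B + \log_B n}$ blocks of $B$ bits, but it takes $\Theta (n \log n)$ bits in addition to $s$. Several indexes lie between these two. Chien et al.~\cite{CHS+15} use $\Oh{n H_k (s) + n} + o (n \log \sigma)$ bits, with a polylogarithmic term in place of $\log_B n$. Munro, Navarro and Nekrich~\cite{MNN17} add only $\Oh{\sqrt{\log_\sigma n} \log \log n}$ reads to the String B-tree's bound, but do not compress $s$. In the RAM model, Kempa and Kociumaka~\cite{KK23} count in $\Oh{|P| / \log_\sigma n + \log^\epsilon n}$ time with $\Oh{n \log \sigma}$ bits.

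At the end of his paper on compression with read/write streams, Gagie~\cite{Gag12a} asked whether compressed indexes can be queried quickly in external memory, and proposed that a query should read few blocks and never move backward. He also observed that the known lower bounds treat sequential and random accesses alike. Building on work by Orlandi and Venturini~\cite{OV11}, he later showed how to put the accesses of an FM-index's search into disk order~\cite{Gag12b}, although that search still takes a step for each character of $P$. We adopt his model. The disk is an array of $B$-bit blocks, nothing is kept in internal memory between queries, and computation is free. A query takes \emph{one sweep} if the addresses of the blocks it reads are increasing. Logarithms are binary unless a base is shown.

Our main result, Theorem~\ref{thm:main}, is an index that counts in one sweep with $\Oh{\log_B n}$ reads and a small one-sided error, provided $\log^2 n \leq B \leq n$ and $\sigma$ is at most a small power of $n$. For $B = n^{\Omega (1)}$ this is a constant number of reads, however long the pattern. The index also locates occurrences and extracts substrings, again in one sweep. Its size is $(1 + \epsilon) n H_k (s) + n^{1 - \Omega (1)}$ bits. There is no term of the usual form $n / \log^{\mathcal{O} (1)} n$, so the bound remains informative for low-entropy strings, in the spirit of Manzini's entropy-only bounds~\cite{Man01}. We know of no earlier entropy-compressed index that counts with $\Oh{\log_B n}$ reads over this range of block sizes, even with random access.

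In Section~\ref{sec:searching} we adapt some standard search structures to one sweep. In Section~\ref{sec:parsing} we cut $s$ into about $n H_k (s) / \log n$ phrases from a small dictionary, so that all occurrences of a pattern are cut alike. In Section~\ref{sec:index} we arrange the phrases on disk and prove the main result, together with an error-free version that uses a copy of $s$. Finally, in Section~\ref{sec:lower} we prove that, with a constant number of reads, $\epsilon$ cannot be replaced by $o (1)$. This lower bound allows arbitrary encodings, and it separates sequential from random access.

\section{Searching in one sweep} \label{sec:searching}

We assume that $n$ is large, $\sigma \geq 2$, $\log^2 n \leq B \leq n$ and $1 \leq |P| \leq n$. We write $D = \log_B n$, number positions from 0, and call $\Oh{\log n}$ bits a \emph{word}. A search is \emph{forward} if it reads records at increasing addresses. Any number of forward searches can share a sweep, since we can always serve the smallest pending address. A search can also start new searches in structures stored further on. By a \emph{table} we mean a static B-tree with one-word keys and fan-out $\Theta (\sqrt{B})$, stored level by level. It takes $\Oh{1}$ words per key and finds predecessors and successors with $\Oh{D}$ forward reads.

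We compare long strings by Karp-Rabin fingerprints~\cite{KR87}. In Section~\ref{sec:parsing} we will form a string $s'$ of length at most $2 n$ by inserting copies of a new character \# into $s$. We write each character in $\lceil \log (\sigma + 1) \rceil \leq 2 \log \sigma$ bits, and define the fingerprint $\phi (X)$ of a bit string $X$ to be its value modulo a random prime $q \in [n^{10}, 2 n^{10}]$. Two different bit strings of the same length \emph{collide} if they have the same fingerprint. For length $\ell$ this happens with probability $\Oh{\ell / n^{10}}$. We redraw $q$ until there are no collisions among the substrings of the binary encodings of $s$ and $s'$. Call $P$ \emph{safe} if no substring of its encoding collides with any of these.

\begin{lemma} \label{lem:safe}
If $P$ occurs in $s$ or $|P| \leq 2 \log_\sigma n$, then $P$ is safe. Any other fixed $P$ is safe with probability $1 - \Oh{n^{-5}}$.
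\end{lemma}

\begin{proof}
The first case holds by the choice of $q$, and the second because strings of at most $4 \log n$ bits have values less than $q$. In general there are $\Oh{n^3 \log^3 n}$ pairs to consider, each of length $\Oh{n \log n}$, so the probability of a collision is $\Oh{n^{-5}}$. The same bound applies to the probability of redrawing $q$, so redrawing changes the probabilities by a factor of at most 2. \qed
\end{proof}

In correctness arguments we assume from now on that $P$ is safe. Our first structure supports what Belazzougui et al.~\cite{BBPV10} call weak prefix search.

\begin{lemma} \label{lem:trie}
We can store a sorted list of $M$ substrings of $s$ or $s'$ in $\Oh{M}$ words so that, given a substring $X$ of $P$, with $\Oh{D}$ forward reads we find an interval of the list. If any listed string begins with $X$, then the interval consists of exactly those that do. If the list is prefix-free, we also learn which listed string, if any, is a prefix of $X$. The same holds with left and right exchanged.
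\end{lemma}

\begin{proof}
Consider the compacted binary trie of the strings' encodings, with nodes for the empty string and for each listed string. It is enough to find the deepest node $v$ whose label is a prefix of $X$, since we can store with $v$ its own interval and those of its children.

Let $b = \lfloor \sqrt{B} \rfloor$. By repeatedly removing balanced edge separators, we can split a binary tree $C$ with at least two nodes into $\Oh{b}$ connected pieces of at most $\max (1, |C| / b)$ nodes each. We split the trie recursively in this way. The record for $C$ gives, for each piece, the length and fingerprint of its top node's label and a pointer to its record. Each record takes $\Oh{B}$ bits, and together they take $\Oh{M}$ words. We store their $\Oh{D}$ levels in order.

Suppose $v$ is in $C$. The nodes whose labels are prefixes of $X$ are exactly the ancestors of $v$, including $v$. Since the pieces are connected, $v$ is in the piece whose top is the deepest such node among the tops. The fingerprints identify that piece. \qed
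\end{proof}

Our second structure is a multiary wavelet tree (see~\cite{GGV03}) shaped by the following code.

\begin{theorem}[Gilbert and Moore, 1959~\cite{GM59}] \label{thm:GM}
For any positive probability distribution $p$ on a finite ordered set, there is an order-preserving binary prefix code in which each element $a$ has a codeword of fewer than $\log (1 / p (a)) + 2$ bits.
\end{theorem}

\begin{lemma} \label{lem:sequence}
Let $A$ be a sequence of $M = \Oh{n}$ one-word symbols, $v$ of them distinct, with a word of extra data for each distinct symbol. We can store $A$ in
\[M H_0 (A) + \Oh{M \sqrt{\log n} + \min (M, v \log n) \log n}\]
bits so that, given intervals $I$ of positions and $J$ of symbols, with $\Oh{D}$ forward reads we count the positions $i \in I$ with $A [i] \in J$. In the same sweep we can report one, or all, of the distinct symbols at those positions, with $\Oh{D}$ reads each. A reported symbol comes with its extra data and its numbers of occurrences before $I$ and in $I$.
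\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:GM} to the symbols' frequencies. Cut each codeword into \emph{digits} of $d = \lfloor (\log B) / 4 \rfloor$ bits, the last possibly shorter, and form the trie of these digit strings. It has $\Oh{D}$ levels and, as codewords have fewer than $\log M + 2$ bits, $\Oh{\min (M, v \log n)}$ nodes.

Each internal node has a header that gives, for each child, its digit, the least and greatest symbols below it, and a pointer or the extra data. The node also stores the next digit of each entry of $A$ that lies below it, in the order of $A$. These digits form a prefix code and we group them into chunks of $\lfloor B / d \rfloor$. Each chunk but the first is preceded by the number of earlier occurrences of each digit. We store the nodes level by level, each as its header, then pointers to its chunks, then the chunks. The digits take at most $M H_0 (A) + 2 M$ bits. There are $\Oh{M \log n / B}$ chunks other than first chunks, so their counters and pointers take $\Oh{M B^{-3/4} \log^2 n} = \Oh{M \sqrt{\log n}}$ bits.

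Given an interval of a node's sequence, we compute the corresponding interval for every child by reading the header, two pointers and two chunks. We start at the root with $I$. A child whose symbols all lie in $J$ contributes the length of its interval to the count. We descend into the children that straddle an end of $J$, of which there are at most two per level. To report symbols, we also descend from one or all of the contributing children along non-empty intervals. The interval at a leaf gives the two numbers required. \qed
\end{proof}

Combining these structures gives a version of the grid that K\"arkk\"ainen and Ukkonen~\cite{KU96} used to find occurrences that cross phrase boundaries. For a set $S$ of positions in $s$ or in $s'$, let $S (P, a)$ be the set of $c \in S$ such that $P$ occurs at position $c - a$ of that string.

\begin{corollary} \label{cor:grid}
We can store $\Oh{|S|}$ words so that, given $P$ and an offset $0 \leq a < |P|$, with $\Oh{D}$ forward reads we select a set $C \subseteq S$ and learn its size and, if it is not empty, one of its elements. Either $S (P, a) = C$ or $S (P, a)$ is empty. With another $\Oh{|S|}$ words, stored anywhere further on, we can list $C$ with $\Oh{D}$ reads per element.
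\end{corollary}

\begin{proof}
Sort $S$ once by the reversed prefixes that end just before its positions and once by the suffixes that start at them. Store both lists with Lemma~\ref{lem:trie}. With Lemma~\ref{lem:sequence}, store the sequence that maps ranks in the first list to ranks in the second, with the positions as extra data. Searching for the first $a$ characters of $P$ and for the rest gives intervals $I$ and $J$, which select $C$. If $S (P, a)$ is not empty then both intervals are correct, so $C = S (P, a)$. A second copy of the sequence lets us list $C$ later. \qed
\end{proof}

Thus, testing one element of $C$ against the text tells us which alternative holds.

\section{Entropy-sensitive parsing} \label{sec:parsing}

Kempa and Kociumaka's synchronizing sets~\cite{KK19} select about one position in every $t$, consistently across equal substrings. We need a variant, and we include the proof for completeness.

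\begin{theorem}[Fine and Wilf, 1965~\cite{FW65}] \label{thm:FW}
A string with periods $p$ and $p'$ and length at least $p + p'$ also has period $\gcd (p, p')$.
\end{theorem}

\noindent In particular, if two substrings with minimum periods at most $t$ overlap in at least $2 t$ characters, then those periods are equal and their union has the same period.

Fix $t \geq 1$ and an integer-valued function $h$ on strings of length $3 t$. We call such strings \emph{windows}, and call a window \emph{periodic} if it has a period at most $t$. An \emph{anchor} is either
\begin{itemize}
\item a string of length $3 t + 1$ exactly one of whose two windows is periodic; or
\item a string of length $4 t$ none of whose $t + 1$ windows is periodic, and whose first or last window minimizes $h$ among them.
\end{itemize}

\begin{lemma} \label{lem:anchors}
A string of length at least $5 t$ that contains no anchor has a period at most $t$. If the values of $h$ on the distinct windows of a string $x$ are 5-wise independent and uniform on $\{0, \ldots, q - 1\}$, with $q \geq t$, then the expected number of occurrences of anchors in $x$ is $\Oh{|x| / t}$.
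\end{lemma}

\begin{proof}
In a string with no anchor, either every window is periodic or none is. If none is, choose a window that minimizes $h$ among the first $2 t + 1$. Together with the $t$ windows after it or the $t$ before it, it forms an anchor. Hence every window is periodic, and Theorem~\ref{thm:FW} gives the first claim.

If two periodic windows of $x$ start at most $t$ apart, then all the windows between them are periodic. Therefore, anchors of the first kind occur $\Oh{|x| / t}$ times. Now consider $t + 1$ consecutive windows, none periodic. They are distinct, since a repetition would give a period at most $t$. Condition on the first having value $z$. The number $Y$ of the others with smaller values has mean $\mu = t z / q$ and, by 4-wise independence,
\[\Pr [Y = 0] \leq \mathrm{E} [(Y - \mu)^4] / \mu^4 \leq (\mu + 3 \mu^2) / \mu^4 \leq 4 / \mu^2\]
when $\mu \geq 1$. Averaging over $z$, the first window is minimal with probability $\Oh{1 / t}$. The same holds for the last. \qed
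\end{proof}

Cutting $s$ at its own anchors, with $t$ proportional to $\log_\sigma n$, could give $\Theta (n / \log_\sigma n)$ phrases even when the entropy is very low. We instead take the anchors of a crudely compressed version of $s$ and map them back. For the rest of this section and the next, fix $0 < \alpha < 1$ and let
\[\gamma = (1 - \alpha) / 50\,, \qquad k = \lfloor \alpha \log_\sigma n \rfloor\,, \qquad t = \lceil n^\gamma \rceil\,, \qquad L = t^7\,.\]
We assume $\sigma \leq n^\gamma$, and hidden constants may depend on $\alpha$. Since $H_k (s)$ does not increase with $k$, bounds for this $k$ imply bounds for all smaller orders.

Let $Q (a \mid w)$ be the relative frequency of $a$ among the characters that follow the $k$-tuple $w$ in $s$. Extend $Q$ to strings by multiplying these frequencies, character by character. Then $n H_k (s)$ is the sum of $\log (1 / Q (a \mid w))$ over all positions $i \geq k$, where $a = s [i]$ and $w$ is the $k$-tuple before it.

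\begin{lemma} \label{lem:triggers}
There is a set of strings, called \emph{triggers}, each longer than $k$ and none a substring of another, such that
\begin{enumerate}
\item triggers occur $\Oh{n H_k (s) / \log n}$ times in $s$;
\item only $\Oh{n^{\alpha + 27 \gamma}}$ distinct substrings of $s$ of length at most $L$ contain no trigger.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $k$-tuple fix a most frequent successor. Call a position $i \geq k$ a \emph{surprise} if $s [i]$ is not the successor fixed for the preceding $k$-tuple. A \emph{token} consists of the characters after one surprise, up to and including the next, and its \emph{context} is the $k$-tuple before it. The tokens with context $w$ form a prefix-free set, since each ends at its first surprise. Their probabilities $Q (\cdot \mid w)$ therefore sum to at most 1, and each is at most $1 / 2$. By Kraft's inequality they have a prefix code in which token $X$ takes $\lceil \log (1 / Q (X \mid w)) \rceil \leq 2 \log (1 / Q (X \mid w))$ bits. Let $y$ be the concatenation of the codewords of all the tokens of $s$, so $|y| \leq 2 n H_k (s)$.

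Apply Lemma~\ref{lem:anchors} to $y$ with parameter $t' = \lfloor \gamma \log n \rfloor$, fixing an $h$ for which anchors occur $\Oh{|y| / t'}$ times. Each occurrence of an anchor overlaps the codewords of some consecutive tokens. Define its \emph{span} to be the part of $s$ made up of those tokens and the $k + 1$ characters before them. The triggers are the strings spelled by spans, except those that properly contain another such string.

Consider any occurrence of a trigger in $s$. Beyond its first $k$ positions, the trigger itself determines which positions are surprises. The occurrence therefore has the same tokens, contexts and codewords as the span that defined the trigger, so it is also the span of an occurrence of an anchor. This proves the first claim.

Now let $X$ be a substring of length at most $L$ with no trigger. If $X$ has no surprise beyond its first $k$ positions, then those positions' characters and $|X|$ determine it. Otherwise, let $Y$ be the concatenation of the codewords of the complete tokens after the first such surprise. Then $Y$ contains no anchor, since the anchor's span would lie within $X$. By Lemma~\ref{lem:anchors}, $Y$ is a prefix of $V V V \cdots$ for some bit string $V$ shorter than $5 t'$. We can recover $X$ from its first $k$ characters, the position and character of that surprise, $V$, the number of complete tokens, and $|X|$. There are $\Oh{\sigma^{k + 1} L^3 2^{5 t'}} = \Oh{n^{\alpha + 27 \gamma}}$ possibilities. \qed
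\end{proof}

We use the triggers as in prefix-free parsing~\cite{BGK+19}. Break $s$ into \emph{segments} of $L$ characters, the last possibly shorter. Form $s'$ by putting \# between the segments and at both ends, and declare \# a trigger too. Let $u_0, \ldots, u_N$ be the occurrences of triggers in $s'$, from left to right. No trigger contains another, so both their starts and their ends are strictly increasing. Given an integer $1 \leq K \leq \sqrt{\log n}$, we append fewer than $K$ more copies of \# so that $K$ divides $N$. Then
\begin{equation} \label{eq:N}
N = \Oh{n H_k (s) / \log n + n / L}\,.
\end{equation}

The $i$th \emph{phrase} $E_i$ extends from the start of $u_{i - 1}$ to the end of $u_i$, and its \emph{body} is the part after $u_{i - 1}$. The bodies partition $s'$ after its first character. A phrase contains exactly two occurrences of triggers, one at each end, so no phrase is a proper prefix of another. Deleting a phrase's first and last characters leaves a substring of a segment with no trigger. Hence phrases have length at most $L + 2$, and the number of distinct phrases is
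\begin{equation} \label{eq:F}
F = \Oh{n^{\alpha + 29 \gamma}}\,.
\end{equation}

\section{Counting, locating and extracting} \label{sec:index}

Deng et al.~\cite{DHKS22} and Hong et al.~\cite{HOK+23} sped up FM-indexes by searching a phrase at a time. Such searches still jump back and forth, as do the walks that locate and extract. To make every step go forward, we write the phrases in a matrix with $K$ columns and store it column by column, reordering the rows as in Durbin's positional Burrows-Wheeler Transform~\cite{Dur14}. A query does not know in which column an occurrence starts, so it tries them all.

For $0 \leq i < N / K$, row $i$ consists of $E_{i K + 1}, \ldots, E_{i K + K}$. In \emph{order 0} the rows are sorted by their initial triggers. We obtain \emph{order $j$} from order $j - 1$ by stably sorting the rows by the reverses of their $j$th phrases. Thus, for any string $X$, the rows whose $j$th phrases end with $X$ form an interval of order $j$.

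\emph{Column $j$} lists the rows' $j$th phrases in order $j - 1$, each represented by its lexicographic rank among the distinct phrases. Entries with the same initial trigger are consecutive, and we call them a \emph{group}. We store each group with Lemma~\ref{lem:sequence}, after a table that maps a place in the column to its group. A phrase's extra data are the length of its body and the first place in order $j$ of a row with that phrase in column $j$. All copies of a phrase in the column lie in one group and the sort is stable. Therefore, given an interval $I$ within a group and a phrase $E$, with $\Oh{D}$ reads we find the interval of order $j$ occupied by the rows in $I$ whose $j$th phrase is $E$.

\begin{lemma} \label{lem:columns}
The columns take $n H_k (s) + \Oh{N \sqrt{\log n} + n^{1 - \gamma}}$ bits.
\end{lemma}

\begin{proof}
Give weight $1 / (2 F)$ to each distinct phrase that contains \#. Give each other phrase weight $Q (X \mid w) / 2$, where $X$ is its body and $w$ consists of the last $k$ characters of its initial trigger. The bodies that follow any one trigger form a prefix-free set, so the weights of the distinct phrases in a group sum to at most 1. By Gibbs' inequality, the sum of $|A| H_0 (A)$ over all groups $A$ is at most the sum of $\log (1 / \mbox{weight})$ over $E_1, \ldots, E_N$. The bodies are disjoint and only $\Oh{n / L}$ of the $E_i$ contain \#, so this is at most $n H_k (s) + N + \Oh{(n / L) \log n}$. The other terms in Lemma~\ref{lem:sequence} and the tables add $\Oh{N \sqrt{\log n} + K F \log^2 n}$ bits. \qed
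\end{proof}

Before the columns we store a \emph{directory}. This is a table of the rows, keyed by the positions in $s'$ at which their first bodies start. For each row it gives the row's place in order 0, the fingerprint of the preceding text with the copies of \# deleted, and the $\lceil \log_\sigma n \rceil$ characters that follow the row. After the columns we store the rows' end positions, in order $K$. We then store the body of each distinct phrase in a slot of fixed size, with the fingerprints of all its prefixes, again with \# deleted. All of this takes $\Oh{N / K + F L}$ words.

\begin{lemma} \label{lem:rows}
Each of the following takes $\Oh{K D}$ forward reads:
\begin{enumerate}
\item given a row's place in order $j$, finding where its $j$th phrase ends in $s'$, reading nothing stored before the end of column $j$;
\item extracting $\lceil \log_\sigma n \rceil$ consecutive characters of $s'$;
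\item testing whether $P$ occurs at a given position of $s$ or $s'$.
\end{enumerate}
\end{lemma}

\begin{proof}
From a row's place in order $j$, Lemma~\ref{lem:sequence} gives its next phrase and its place in order $j + 1$. For the first task, we follow the row through the remaining columns and subtract the lengths of the bodies from its end position. For the second, we use the directory to find the row whose bodies contain the first position, follow it through all the columns, and read the relevant parts of its bodies. The directory supplies any characters beyond the row.

In the same way we can compute the fingerprint of any prefix of $s$, and from two prefixes that of any substring. Positions in $s$ and $s'$ are related by simple arithmetic, which also tells us whether an interval of $s'$ contains \#. This gives the third task. \qed
\end{proof}

In the following bounds, $\occ$ is the number of positions reported.

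\begin{lemma} \label{lem:inside}
With $\Oh{N / K + n^{1 - \gamma}}$ more words, in one sweep we can count the occurrences of $P$ in $s'$ with $\Oh{K^2 D}$ reads, and locate them with $\Oh{K D \cdot \occ}$ more.
\end{lemma}

\begin{proof}
We first find the triggers in $P$. Consider the substrings of $s'$ that end with a trigger and contain no other occurrence of one. They form a prefix-free set of size $\Oh{F L}$. We store $K$ consecutive copies of the structure of Lemma~\ref{lem:trie} for this set, recording with each string the length of its trigger. We search the first copy for a prefix of $P$. Whenever we find a trigger, we search the next copy with the suffix of $P$ that begins one character after that trigger's start. We stop after $K$ successes or one failure. Thus, we find the first $r$ occurrences of triggers in $P$, for some $r \leq K$. If the suffix on which a search fails occurs in $s'$, then that suffix contains no trigger.

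Call $u_i$ \emph{marked} if $K$ divides $i$, and apply Corollary~\ref{cor:grid} to the marked triggers' starting positions. In any occurrence of $P$, at most one of the first $r$ triggers is marked, and exactly one is if $r = K$. For each of their $r$ offsets we select a set $C$, test one element with Lemma~\ref{lem:rows}, and accept $C$ if the test succeeds. This takes $\Oh{K^2 D}$ reads. To locate, we list only the accepted sets, using the structure stored further on. If $r = K$ we are done. Otherwise it remains to find the occurrences that contain no marked trigger.

For these we store a table of all substrings $X$ of phrases, keyed by length and fingerprint. The entry for $X$ gives the interval of lexicographic ranks of the phrases that begin with $X$. For each $j$, it also gives the interval of order $j$ occupied by the rows whose $j$th phrases end with $X$.

Suppose $0 < r < K$. Let $X_0$ be the prefix of $P$ that ends with its first trigger, let $X_e$ extend from the start of the $e$th trigger to the end of the next for $0 < e < r$, and let $X_r$ be the suffix that starts with the $r$th trigger. If $P$ occurs in $s'$ then all these strings are in the table, so we stop if one is missing. Otherwise $X_r$ occurs in $s'$, so $P$ has exactly $r$ triggers. Its occurrences with no marked trigger then correspond one-to-one to the pairs of a row and an index $1 \leq j \leq K - r$ such that
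\begin{itemize}
\item the row's $j$th phrase ends with $X_0$;
\item its next $r - 1$ phrases are $X_1, \ldots, X_{r - 1}$;
\item its $(j + r)$th phrase begins with $X_r$.
\end{itemize}
For each $j$ we take the interval of order $j$ for $X_0$ and map it through columns $j + 1, \ldots, j + r - 1$, using $X_1, \ldots, X_{r - 1}$. At each step all the rows in the interval share their latest trigger, so the interval lies within a group of the next column. In column $j + r$ we count the entries in the interval that begin with $X_r$. These searches are forward and take $\Oh{K^2 D}$ reads in all. To locate, we report those entries and follow their rows with Lemma~\ref{lem:rows}.

Finally, suppose $r = 0$. If $P$ occurs in $s'$ then it contains no trigger. The last character of an occurrence lies in the body of exactly one $E_i$, and the occurrence lies within $E_i$ because it does not contain $u_{i - 1}$. With each trigger-free $X$ in the table we therefore store its number of occurrences in $s'$ and a list. The list has an item for each column $j$, each distinct phrase $E$ in that column, and each occurrence of $X$ in $E$ that ends in the body. The item gives the offset from the end of $E$, and the interval of order $j$ occupied by the rows with $E$ in column $j$. Counting takes one lookup. Each item yields at least one occurrence, and we locate them by following the rows.

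By~(\ref{eq:F}), the tables, lists and tries other than those of Corollary~\ref{cor:grid} take $\Oh{K F L^2} = \Oh{K n^{1 - 7 \gamma}}$ words. We store the $K$ tries first, then the table and lists, then the counting part of Corollary~\ref{cor:grid}. These are followed by the directory, columns, end positions and bodies, and last by the listing part of Corollary~\ref{cor:grid}. \qed
\end{proof}

Occurrences that cross from one segment to the next are missing from $s'$. The segments are long enough that we can handle them with little space.

\begin{lemma} \label{lem:across}
With $\Oh{n / t}$ more words, Lemma~\ref{lem:inside} also holds for the occurrences of $P$ in $s$.
\end{lemma}

\begin{proof}
Only $\Oh{(n / L) t^6} = \Oh{n / t}$ intervals of length less than $t^3$ cross a boundary between segments. We store a table of the strings they spell, each with the number and the list of its crossing occurrences. Together with Lemma~\ref{lem:inside}, this handles the case $|P| < t^3$.

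For longer patterns we apply Lemma~\ref{lem:anchors} to $s$ with parameter $t$. We take $h$ to be $\phi$ followed by a random polynomial of degree at most 4 modulo $q$, which we redraw until anchors occur $\Oh{n / t}$ times. We store $q$ and the polynomial at the start of the disk, so a query can recognize the anchors in $P$. Let $S$ be the set of positions where anchors start in $s$. If $P$ has an anchor at offset $a$, then its occurrences correspond one-to-one to $S (P, a)$. We count or list them with Corollary~\ref{cor:grid} and one test by Lemma~\ref{lem:rows}, with the structures laid out as before.

If $P$ has no anchor, then it has minimum period $p \leq t$. Call a substring of $s$ a \emph{run} if it has length at least $t^3$, has minimum period at most $t$, and cannot be extended with that period. Each occurrence of $P$ lies in exactly one run, whose minimum period is $p$. Distinct runs overlap in fewer than $2 t$ characters, so there are $\Oh{n / t^3}$ of them.

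For each run and each rotation $U$ of its repeated substring, we make a record of the first position $c$ of $U$ in the run and the distance $\ell$ from there to the run's end. The rotations are distinct because the period is minimal. Thus, if $U$ consists of the first $p$ characters of $P$ and $\ell \geq |P|$, then $P$ occurs in this run at $c, c + p, c + 2 p, \ldots$, a total of
\[\lfloor (\ell - |P|) / p \rfloor + 1 = \lfloor (\ell - e) / p \rfloor - \lfloor |P| / p \rfloor + 1\]
times, where $e = |P| \bmod p$. These are all its occurrences. We keep the records in a table sorted by $(|U|, \phi (U), \ell)$. With each record we store the number of records for $U$ from that one on and, for each $e < |U|$, the sum of $\lfloor (\ell - e) / |U| \rfloor$ over them. This takes $\Oh{t^2 \cdot n / t^3}$ words. We count with one successor search, and locate by reading on through the records. \qed
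\end{proof}

\begin{theorem} \label{thm:main}
Fix $0 < \alpha < 1$ and let $\gamma = (1 - \alpha) / 50$. Suppose $2 \leq \sigma \leq n^\gamma$ and $\log^2 n \leq B \leq n$, and let $1 \leq K \leq \sqrt{\log n}$ be an integer. We can store any string $s$ in a randomized index of
\[(1 + \Oh{1 / K})\, n H_k (s) + \Oh{n^{1 - \gamma} \log n}\]
bits, for all $k \leq \alpha \log_\sigma n$ simultaneously, so that in one sweep we can
\begin{itemize}
\item count the occurrences of a pattern $P$ with $\Oh{K^2 \log_B n}$ reads;
\item locate them with $\Oh{(K + \occ) K \log_B n}$ reads;
\item extract $\ell$ consecutive characters with $\Oh{(1 + \ell / \log_\sigma n) K \log_B n}$ reads.
\end{itemize}
The bounds on size and reads hold in the worst case. Extraction is always correct, and so are counting and locating if $P$ occurs in $s$ or $|P| \leq 2 \log_\sigma n$. For any other fixed $P$, the probability of error is $\Oh{n^{-5}}$.
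\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:columns}, \ref{lem:inside} and~\ref{lem:across}, the index takes
\[n H_k (s) + \Oh{N \sqrt{\log n} + (N / K) \log n + n^{1 - \gamma} \log n}\]
bits for $k = \lfloor \alpha \log_\sigma n \rfloor$, including a header with the addresses of its parts. The stated size follows from~(\ref{eq:N}) and $K \leq \sqrt{\log n}$. The bounds on reads follow from Lemmas~\ref{lem:rows} to~\ref{lem:across}, where we extract a long substring as short pieces that share the sweep. Correctness follows from Lemma~\ref{lem:safe}. If $P$ is not safe, then a search may receive an invalid argument, such as an interval that is not within a group. We abandon any such search, so the bounds on reads still hold. \qed
\end{proof}

Taking $\alpha = 1 / 2$ and $K$ a large constant gives the result stated in the abstract. Letting $K$ grow slowly reduces the coefficient to $1 + o (1)$. Since the index never errs on a pattern that occurs, one comparison with the text makes counting exact.

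\begin{corollary} \label{cor:exact}
Fix $\epsilon > 0$ and suppose $2 \leq \sigma \leq n^{1/100}$, $\log^2 n \leq B \leq n$ and $k \leq \frac{1}{2} \log_\sigma n$. In one sweep we can count without error, using $\Oh{|P| \log \sigma / B + \log_B n}$ reads, a plain copy of $s$ and $(1 + \epsilon) n H_k (s) + \Oh{n^{0.99} \log n}$ more bits. If $\sigma^{k + 1} \leq \sqrt{B}$, then a total of $(2 + \epsilon) n H_k (s) + o (n \log \sigma)$ bits suffices.
\end{corollary}

\begin{proof}
Store the copy after the index. While counting, let each of the $\Oh{K}$ searches also locate one of its occurrences, if it has any. A count of 0 is correct. Otherwise, compare $P$ with the copy at one reported position. If they match then $P$ occurs, so the count is correct. If not then the index has erred, so $P$ does not occur.

For the last claim we compress the copy in pieces, as in~\cite{Gag12a}. We store each piece $s_i$ of $\lceil B / \log \sigma \rceil$ characters as its first $k$ characters, its counts of $(k + 1)$-tuples and an arithmetic code. With a pointer to it, this takes $|s_i| H_k (s_i) + \Oh{\sqrt{B} \log B} = \Oh{B}$ bits. Since $\sum_i |s_i| H_k (s_i) \leq n H_k (s)$, the total is $n H_k (s) + o (n \log \sigma)$. We store the pointers before the pieces. \qed
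\end{proof}

\begin{open}
With one sweep and the same number of reads, can we count without error in a total of $(1 + \epsilon) n H_k (s) + o (n \log \sigma)$ bits?
\end{open}

\section{Sequential versus random access} \label{sec:lower}

Golynski~\cite{Gol09} proved lower bounds on the redundancy of structures that support a pair of mutually inverse queries, such as extracting and locating. He deletes some cells and recovers most answers from whichever query of each pair survives. When blocks are large and their order is free, Theorem~\ref{thm:random} below shows that a permutation and its inverse need essentially no redundancy. Our idea is that, in one sweep, the two queries must reach the blocks they share in the same order. Most of the information in their answers is then already contained in the address of the first block they share, and that address survives the block's deletion.

Let $M = 2^\ell$ and $g = \lceil \log (\ell + 1) \rceil + 1$. By the union bound, at least $M$ binary strings of length $\ell + 1$ do not contain $1^g$. Fix $M$ of them, $v_0, \ldots, v_{M - 1}$, and let $W_y = 1^g\,0\,v_y\,0$. For a permutation $\pi$ of $\{0, \ldots, M - 1\}$, let
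\[s_\pi = W_{\pi (0)} \cdots W_{\pi (M - 1)}\,.\]
This string has length $n = M \log M + \Oh{M \log \log M}$. Since $1^g$ occurs only at the starts of the $W_y$, each $W_y$ occurs exactly once. Extracting the $x$th piece evaluates $\pi (x)$, and locating $W_y$ evaluates $\pi^{-1} (y)$. We use only these $2 M$ queries, and each concerns at most $2 \log n$ characters.

\begin{theorem} \label{thm:lower}
Fix $0 < \beta < 1$ and suppose $\log^2 n \leq B \leq n^\beta$ and $1 \leq T \leq \log n$. Consider a deterministic index that, for every $s_\pi$, answers each of these queries correctly in one sweep with at most $T$ reads. For some $\pi$ it takes at least
\[\left( 1 + \frac{(1 - \beta)^2}{8 T^2} \right) n - \Oh{\frac{n \log \log n}{\log n}}\]
bits.
\end{theorem}

\begin{proof}
Choose $\pi$ uniformly at random. Pad all the indexes to a common number $m$ of blocks, and let $Z = (Z_1, \ldots, Z_m)$ be the blocks' contents. We may assume the indexes take at most $2 n$ bits, so $m < M$. In this proof $H$ denotes Shannon entropy. Since $Z$ and $\pi$ determine each other, $H (Z) = \log M!$.

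Call a block \emph{heavy} if more than $B T$ of the $2 M$ queries read it, and \emph{light} otherwise. There are at most $2 M / B$ heavy blocks. For a pair $(x, y)$ with $y = \pi (x)$, the \emph{meeting point} is the smallest address of a light block read by both of the pair's queries, if there is one. Let $\Gamma$ consist of the addresses and contents of the heavy blocks and, for each query, which of its reads (if any) is at its meeting point. Then
\[H (\Gamma) \leq m + 2 M + 2 M \log (T + 1) = \Oh{M \log \log M}\,.\]

Let $U$ list in full the pairs that have no meeting point. For every other $x$ and every other $y$, let $U$ give only its meeting point. At most $B T$ values of $y$ have any one meeting point, so
\begin{equation} \label{eq:U}
H (Z \mid U) \leq M \log (B T) \leq \beta M \log M + \Oh{M \log \log M}\,.
\end{equation}

Form a set $R$ of addresses by including each with probability $p = (1 - \beta) / (4 T^2)$, independently of each other and of $\pi$. Write $Z_R$ for the contents of the blocks in $R$, and $Z_{\bar{R}}$ for the rest. Call a pair \emph{unlucky} if $R$ contains two different addresses, one read by each of its queries. This happens with probability at most $p^2 T^2$. We can describe the unlucky pairs and their meeting points with $M$ bits to flag their values of $x$, and $2 \log M$ bits for each of them.

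We claim that this description, $\Gamma$, $R$ and $Z_{\bar{R}}$ determine $U$. Run each query until it finishes or asks for a light block in $R$, and consider a pair that is not unlucky. If either of its queries finishes, then we learn the pair and, from $\Gamma$, its meeting point or that it has none. Otherwise both queries stop, and they must stop at the same address $c$. This block is light and is read by both, so the meeting point exists and is at most $c$. \emph{Because both queries request addresses in increasing order}, each has already requested the meeting point, and $\Gamma$ tells us which request that was. Thus, we learn the entries of $U$ for both $x$ and $y$. This proves the claim, so
\begin{equation} \label{eq:recover}
H (U \mid Z_{\bar{R}}, \Gamma, R) \leq M + 2 p^2 T^2 M \log M\,.
\end{equation}

For each fixed $R$, the chain rule in order of address gives
\[H (Z_R \mid Z_{\bar{R}}, U) \leq \sum_{c \in R} H (Z_c \mid Z_1, \ldots, Z_{c - 1}, U)\,.\]
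The expectation of the right-hand side over $R$ is $p\,H (Z \mid U)$. Using~(\ref{eq:U}) and~(\ref{eq:recover}), we conclude that
\begin{align*}
\log M! & \leq H (Z_{\bar{R}} \mid R) + H (\Gamma) + H (U \mid Z_{\bar{R}}, \Gamma, R) + H (Z_R \mid Z_{\bar{R}}, U, R)\\
& \leq (1 - p)\, m B + (2 p^2 T^2 + p \beta) M \log M + \Oh{M \log \log M}\,.
\end{align*}
Since $\log M! = M \log M - \Oh{M}$ and $p \leq 1 / 4$, it follows that
\[m B \geq \left( 1 + p (1 - \beta) - 2 p^2 T^2 \right) M \log M - \Oh{M \log \log M}\,.\]
By our choice of $p$, the coefficient is $1 + (1 - \beta)^2 / (8 T^2)$. Padding added fewer than $B$ bits to the largest index, so the theorem follows. \qed
\end{proof}

Munro et al.~\cite{MRRR12} represented a permutation by a switching network that can be traversed in either direction. The same idea shows that the order of the reads is what forces the redundancy.

\begin{theorem} \label{thm:random}
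Fix $0 < \beta < 1$ and let $B = \lfloor n^\beta \rfloor$. If blocks may be read in any order, then we can store any $s_\pi$ in at most $n$ bits and answer each of the $2 M$ queries with $\Oh{1}$ reads.
\end{theorem}

\begin{proof}
Split each $\pi (x)$ into $\Oh{1}$ digits of at most $d = \lfloor (\log B) / 4 \rfloor$ bits, and radix sort the list $\pi (0), \ldots, \pi (M - 1)$, starting with the least significant digit. This moves the entry at position $x$ to position $\pi (x)$, so it is enough to evaluate and invert each stable sorting round.

For each round we store the digits it sorts on, in their order before the round. This takes $M \log M$ bits in all. We cut them into chunks of $\lfloor B / d \rfloor$ digits. For each chunk and each digit value in it, we record the destination of that value's first occurrence in the chunk. We keep these $\Oh{2^d M d / B}$ records in two tables, one keyed by chunk and value and the other by destination. They take $o (M)$ bits. One table search and one chunk give the image or the preimage of any position. The total is $M \log M + o (M) \leq n$ bits. \qed
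\end{proof}

Once its random choices are fixed, the index of Theorem~\ref{thm:main} is deterministic and is exact on short patterns. Since $n H_k (s) \leq n$ for binary strings, taking $K = \Theta (\sqrt{T})$ gives the following.

\begin{corollary} \label{cor:tradeoff}
Fix $0 < \beta < 1$ and a sufficiently large constant $T$, and let $B = \lfloor n^\beta \rfloor$. Consider exact indexes of binary strings that, in one sweep with $T$ reads, extract substrings and locate uniquely occurring patterns of length at most $2 \log n$. For infinitely many $n$, the least worst-case size of such an index lies between $n + \Omega (n / T^2)$ and $n + \Oh{n / \sqrt{T}}$ bits.
\end{corollary}

\begin{open}
What is the correct exponent of $T$ in Corollary~\ref{cor:tradeoff}?
\end{open}

\begin{thebibliography}{99}

\bibitem{BBPV10} D. Belazzougui, P. Boldi, R. Pagh and S. Vigna. Fast prefix search in little space, with applications. In \emph{Proc. ESA}, 2010.

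\bibitem{BGK+19} C. Boucher, T. Gagie, A. Kuhnle, B. Langmead, G. Manzini and T. Mun. Prefix-free parsing for building big BWTs. \emph{Algorithms for Molecular Biology}, 14, 2019.

\bibitem{CHS+15} Y.-F. Chien, W.-K. Hon, R. Shah, S. V. Thankachan and J. S. Vitter. Geometric BWT: Compressed text indexing via sparse suffixes and range searching. \emph{Algorithmica}, 71, 2015.

\bibitem{DHKS22} J.-J. Deng, W.-K. Hon, D. K\"oppl and K. Sadakane. FM-indexing grammars induced by suffix sorting for long patterns. In \emph{Proc. DCC}, 2022.

\bibitem{Dur14} R. Durbin. Efficient haplotype matching and storage using the positional Burrows-Wheeler transform (PBWT). \emph{Bioinformatics}, 30, 2014.

\bibitem{FG99} P. Ferragina and R. Grossi. The String B-tree: A new data structure for string search in external memory and its applications. \emph{Journal of the ACM}, 46, 1999.

\bibitem{FM05} P. Ferragina and G. Manzini. Indexing compressed text. \emph{Journal of the ACM}, 52, 2005.

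\bibitem{FW65} N. J. Fine and H. S. Wilf. Uniqueness theorems for periodic functions. \emph{Proceedings of the AMS}, 16, 1965.

\bibitem{Gag12a} T. Gagie. On the value of multiple read/write streams for data compression. arXiv:1204.1215, 2012.

\bibitem{Gag12b} T. Gagie. Sequential-access FM-indexes. arXiv:1205.1195, 2012.

\bibitem{GM59} E. N. Gilbert and E. F. Moore. Variable-length binary encodings. \emph{Bell System Technical Journal}, 38, 1959.

\bibitem{Gol09} A. Golynski. Cell probe lower bounds for succinct data structures. In \emph{Proc. SODA}, 2009.

\bibitem{GN07} R. Gonz\'alez and G. Navarro. A compressed text index on secondary memory. In \emph{Proc. IWOCA}, 2007.

\bibitem{GGV03} R. Grossi, A. Gupta and J. S. Vitter. High-order entropy-compressed text indexes. In \emph{Proc. SODA}, 2003.

\bibitem{HOK+23} A. Hong, M. Oliva, D. K\"oppl, H. Bannai, C. Boucher and T. Gagie. Acceleration of FM-index queries through prefix-free parsing. In \emph{Proc. WABI}, 2023.

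\bibitem{KU96} J. K\"arkk\"ainen and E. Ukkonen. Lempel-Ziv parsing and sublinear-size index structures for string matching. In \emph{Proc. WSP}, 1996.

\bibitem{KR87} R. M. Karp and M. O. Rabin. Efficient randomized pattern-matching algorithms. \emph{IBM Journal of Research and Development}, 31, 1987.

\bibitem{KK19} D. Kempa and T. Kociumaka. String synchronizing sets: Sublinear-time BWT construction and optimal LCE data structure. In \emph{Proc. STOC}, 2019.

\bibitem{KK23} D. Kempa and T. Kociumaka. Breaking the $O(n)$-barrier in the construction of compressed suffix arrays and suffix trees. In \emph{Proc. SODA}, 2023.

\bibitem{Man01} G. Manzini. An analysis of the Burrows-Wheeler transform. \emph{Journal of the ACM}, 48, 2001.

\bibitem{MNN17} J. I. Munro, G. Navarro and Y. Nekrich. Text indexing and searching in sublinear time. arXiv:1712.07431, 2017.

\bibitem{MRRR12} J. I. Munro, R. Raman, V. Raman and S. S. Rao. Succinct representations of permutations and functions. \emph{Theoretical Computer Science}, 438, 2012.

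\bibitem{OV11} A. Orlandi and R. Venturini. Space-efficient substring occurrence estimation. In \emph{Proc. PODS}, 2011.

\end{thebibliography}

\end{document}
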